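# Sharp Nearly Exponential Rates for Bézier Simplex Representation of Subanalytic Pareto Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Bézier simplices describe an entire Pareto set with a few control points. Constraints and nonsmooth terms, however, put kinks in Pareto sets, and polynomials converge slowly at kinks. We show that this slow convergence is an effect of the parametrization. Consider any subanalytic problem that is either strongly convex, or simplicial with a compact feasible set. A single Bézier simplex of degree $D$ approximates its Pareto set, face by face, within Hausdorff distance $C\exp(-cD/\ln D)$, where $c$ and $C$ depend on the problem. The rate is optimal for every number of objectives $M\ge2$: on an explicit strongly convex, piecewise quadratic problem, the best error is $\exp(-\Theta(D/\ln D))$. On the same problem, the minimizer of the usual expected scalarized loss has error $\Omega(1/D)$. The gain comes from an arbitrarily small, problem-dependent change of the weights. For unconstrained subanalytic problems that are smooth and strongly convex, preconditioned stochastic gradient descent supplied with these weights reaches accuracy $\varepsilon$ in $\mathrm{polylog}(1/\varepsilon)$ steps. In that setting we also give a nonconvex loss that needs no prescribed weights and whose global minimizers attain the optimal rate.

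## 1 INTRODUCTION

Let $f_1,\dots,f_M$, with $M\ge2$, be functions on a set $\mathscr X\subseteq\mathbb R^L$. We study the problem

$$\underset{x\in\mathscr X}{\text{minimize}}\quad f(x):=(f_1(x),\dots,f_M(x))^\top .$$

Its *Pareto set* $X^*(f)$ consists of those $x\in\mathscr X$ for which no $y\in\mathscr X$ satisfies $f(y)\le f(x)$ componentwise with $f(y)\ne f(x)$. The image $f(X^*(f))$ is the *Pareto front*.

A Pareto set usually has dimension $M-1$, so a finite approximation of accuracy $\varepsilon$ needs about $\varepsilon^{-(M-1)}$ points. Kobayashi et al. (2019) proposed a Bézier simplex as a more economical description and proved convergence without a rate. Hikima et al. (2025) train its control points by preconditioned stochastic gradient descent (SGD). They prove convergence guarantees relative to the minimizer of their empirical loss, which leaves open how close that minimizer, or any Bézier simplex, is to the Pareto set. For solution paths with one parameter, Dong et al. (2025) obtain exponential rates when the path is analytic and algebraic rates when it has finitely many derivatives. An active constraint or a LASSO penalty typically leaves the path merely Lipschitz. Uniform approximation then calls for degree of order $1/\varepsilon$, and hence for as many control points as a finite approximation has points.

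Real geometry suggests changing the parametrization. By Hironaka's uniformization theorem, a compact subanalytic set is a finite union of analytic patches (Bierstone and Milman, 1988). Binyamini and Novikov (2019) give quantitative coverings that are uniform in families. Such patches need not fit together into one simplex. Single differentiable maps into singular sets are constructed by Fernando and Ghiloni (2022), Pawłucki (2024) and Carbone (2023), but these results are qualitative.

We determine the optimal rate for a single Bézier simplex on subanalytic problems. This class contains the continuous semialgebraic problems on closed sets, and it also allows analytic terms such as logistic losses. Our contributions are as follows.

(i) For subanalytic problems that are strongly convex, or simplicial with a compact feasible set, accuracy $\varepsilon$ is attained at degree $O(\ln\frac1\varepsilon\ln\ln\frac1\varepsilon)$. No differentiability, constraint qualification or rank condition is needed (Theorem 4.2 and Corollary 4.3).

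(ii) For every $M\ge2$, this degree is necessary on an explicit problem satisfying the smoothness and strong convexity assumptions of Hikima et al. (2025). On that problem the minimizer of their loss needs degree $\Omega(1/\varepsilon)$. We also characterize the concave rate exponents attainable with one parametrization for all degrees (Theorems 4.2 and 5.1).

(iii) For smooth, strongly convex, unconstrained subanalytic problems, their algorithm needs only $\mathrm{polylog}(1/\varepsilon)$ steps once it is given suitable weights. The weights can also be made unknowns of a nonconvex loss whose global minimizers attain the rate in (i) (Corollary 4.7 and Theorem 4.8). We do not prove that such weights can be found efficiently.

Rates of the form $\exp(-cn/\ln n)$ are familiar from double exponential quadrature, which also removes singularities by a change of variable (Takahasi and Mori, 1974; Sugihara, 1997). Our lower bound is related to the observation of Binyamini and Novikov (2019, Section 1.2.1) that a degenerating hyperbola needs a doubly logarithmic number of holomorphic charts.

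**Notation** We write $[M]=\{1,\dots,M\}$, $k=M-1$ and $a_+=\max\{a,0\}$. Vector norms are Euclidean unless indicated, $\|\cdot\|_\infty$ is the supremum norm of a map, and $d_H$ is the Hausdorff distance. Positive constants $c,C$ may change from line to line. They may depend on the problem, including $M$ and $L$, but never on $D$ or $\varepsilon$.

## 2 PRELIMINARIES

### 2.1 Bézier Simplex

Let $\Delta=\{t\in\mathbb R^M_{\ge0}:\sum_m t_m=1\}$, with vertices $e_1,\dots,e_M$. For nonempty $I\subseteq[M]$, let $\Delta_I$ be the face on which $t_m=0$ for $m\notin I$, and let $f_I=(f_m)_{m\in I}$.

Let $z(t)$ be the vector of the $p=\binom{D+k}{k}$ Bernstein polynomials $\binom{D}{d}t^d$ with $|d|=D$. The *Bézier simplex* of degree $D$ with control points $P\in\mathbb R^{p\times L}$ is $b(t\mid P)=P^\top z(t)$. These maps are exactly the polynomial maps on $\Delta$ of degree at most $D$.

With $t$ uniform on $\Delta$, put $\Sigma=\mathbb E_t[z(t)z(t)^\top]$ and

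$$\|P\|_\Sigma^2:=\operatorname{Tr}(P^\top\Sigma P)=\mathbb E_t\|b(t\mid P)\|^2 .$$

### 2.2 Subanalytic Sets

A set is *semianalytic* if, near every point of the ambient space, it is a finite Boolean combination of sets given by analytic inequalities. A bounded set is *subanalytic* if it is a linear projection of a bounded semianalytic set. A map is subanalytic if its graph is. We use three standard facts (Bierstone and Milman, 1988; van den Dries, 1998).

- **(S1)** Bounded subanalytic sets are stable under finite unions, intersections, differences, products, closures and polynomial images. They have finitely many connected components, each subanalytic. Taking the closure preserves dimension.
- **(S2)** If $F\subseteq E$ are compact and subanalytic, there is a subanalytic homeomorphism from a finite simplicial complex onto $E$ that maps a subcomplex onto $F$.
- **(S3)** Every compact subanalytic set is the image of a compact real analytic manifold under an analytic map.

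### 2.3 Problem Classes

**Definition 2.1.** Let $\mathscr X$ be closed and nonempty, and let $f$ be continuous. The problem is

- *subanalytic* if the graph of $f$ over $\mathscr X\cap[-R,R]^L$ is subanalytic for every $R$;
- *strongly convex* if $\mathscr X$ is convex and every $f_m$ is strongly convex;
- *simplicial* if some homeomorphism $\Phi:\Delta\to X^*(f)$ satisfies $\Phi(\Delta_I)=X^*(f_I)$ for all $I$.

The last condition is implied by $C^0$-simpliciality in the sense of Hamada et al. (2020), and it does not require convexity.

For a strongly convex problem, put $x^*(t)=\operatorname{argmin}_{x\in\mathscr X}t^\top f(x)$. Apart from subanalyticity, the next lemma is standard; see Mizota et al. (2021) for the unconstrained case.

**Lemma 2.2.** *For a strongly convex subanalytic problem, $x^*$ is continuous and subanalytic, and $x^*(\Delta_I)=X^*(f_I)$ for all $I$.*

## 3 OUR FRAMEWORK

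We measure a Bézier simplex by how well each face describes the Pareto set of the corresponding subproblem:

$$\operatorname{err}(P):=\max_{\emptyset\ne I\subseteq[M]}d_H\big(b(\Delta_I\mid P),\,X^*(f_I)\big).$$

This criterion does not prescribe which parameter represents which solution. To see why that matters, consider the curve $\{(s,|s|)\}$. Its coordinates have a kink when it is traced at constant speed, but they can be smooth if the motion stops at the corner.

**Definition 3.1.** A *reweighting* is a continuous map $w:\Delta\to\Delta$ with $w(\Delta_I)\subseteq\Delta_I$ for all $I$.

A standard consequence of Brouwer's theorem is that a reweighting maps every face onto itself. So if $\Phi(\Delta_I)=X^*(f_I)$ for all $I$, then every reweighting $w$ satisfies

$$\operatorname{err}(P)\le\|b(\cdot\mid P)-\Phi\circ w\|_\infty .\tag{1}$$

This suggests the loss

$$\mathscr L_w(P):=\mathbb E_t\big[w(t)^\top f(b(t\mid P))\big].\tag{2}$$

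For $w=\mathrm{id}$, this is the loss of Hikima et al. (2025), and Algorithm 1 is their algorithm.

> **Algorithm 1:** Preconditioned SGD with a reweighting
>
> **Input:** reweighting $w$, initial control points $P^{(0)}$, sample size $n$, batch size, stepsize $\alpha$, number of steps $K$.
>
> Draw $t_1,\dots,t_n$ independently and uniformly from $\Delta$, and put $F_i=w(t_i)^\top f$.
>
> **For** $j=0,\dots,K-1$, draw a uniformly random batch $B\subseteq[n]$ of the given size and set
> $$P^{(j+1)}=P^{(j)}-\frac{\alpha}{|B|}\sum_{i\in B}\Sigma^{-1}z(t_i)\,\nabla F_i\big(b(t_i\mid P^{(j)})\big)^\top .$$
>
> **Return** $P^{(K)}$.

The reweighting can also be treated as an unknown. Let $\mathscr V_D$ be the set of Bézier simplices $v:\Delta\to\mathbb R^M$ of degree $D$ such that $\sum_m v_m\equiv1$ and $v_m(t)=0$ whenever $t_m=0$. These are linear conditions on the control points. For $v\in\mathscr V_D$, the map $\hat v=v_+/\|v_+\|_1$ is a reweighting. For differentiable objectives we define the *joint loss*

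$$\mathscr R(P,v):=\mathbb E_t\Big[\big\|\textstyle\sum_m\hat v_m(t)\nabla f_m(b(t\mid P))\big\|^2+\|v(t)-\hat v(t)\|^2\Big].\tag{3}$$

## 4 CONVERGENCE ANALYSIS

We first treat convergence in the degree and then convergence of the iterates. The proofs are in the supplementary materials.

**Assumption 4.1.** The problem is subanalytic. In addition, it is either strongly convex, or simplicial with compact $\mathscr X$.

For example, this covers the group LASSO objectives $\|Ax-y\|^2$ and $\|x_G\|$, with the group norms left unsquared, after a small multiple of $\|x\|^2$ is added to each.

A *rate function* is an increasing concave bijection $\omega$ of $[0,\infty)$. Our main result is the following.

**Theorem 4.2.** *Let $\Phi:\Delta\to\mathbb R^N$ be continuous. Suppose that $\Phi$ is subanalytic, or that $\Phi$ is injective and every $\Phi(\Delta_I)$ is subanalytic. Fix $\beta>0$.*

*(a) There are $c,C>0$ with the following property. For every $D\ge2$, there are a reweighting $w$ with $\|w-\mathrm{id}\|_\infty\le\beta$ and a Bézier simplex $b$ of degree $D$ such that*

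$$\|b-\Phi\circ w\|_\infty\le C\exp(-cD/\ln D).$$

*(b) Let $\omega$ be a rate function with $\sum_{D\ge1}\omega(D)/D^2<\infty$. Then there are $c,C>0$, one reweighting $w$ with $\|w-\mathrm{id}\|_\infty\le\beta$, and Bézier simplices $b_D$ of every degree $D$ such that*

$$\|b_D-\Phi\circ w\|_\infty\le Ce^{-c\,\omega(D)}.$$

The difficulty is that for $M\ge3$ the kinks form curved hypersurfaces, which may meet in arbitrarily singular ways. We first find a small change of parameter that moves all of them onto the walls of a cubical grid. We then stop the parametrization at every wall, and this costs the factor $\ln D$.

**Corollary 4.3.** *Under Assumption 4.1, for every $D\ge2$ there is a Bézier simplex of degree $D$ with*

$$\operatorname{err}(P)\le C\exp(-cD/\ln D).$$

*Hence accuracy $\varepsilon$ is attained at degree $O(\ln\frac1\varepsilon\ln\ln\frac1\varepsilon)$, with $O\big((\ln\frac1\varepsilon\ln\ln\frac1\varepsilon)^{M-1}\big)$ control points.*

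Without convexity or simpliciality, one Bézier simplex per connected component suffices.

**Corollary 4.4.** *Consider a subanalytic problem with compact $\mathscr X$. Each of the finitely many connected components of the closure of its Pareto front is within Hausdorff distance $C\exp(-cD/\ln D)$ of the image of a Bézier simplex of degree $D$. The same holds for the Pareto set if its dimension is at most $M-1$.*

For the results on training we add the smoothness assumption of Hikima et al. (2025).

**Assumption 4.5.** The problem is subanalytic, $\mathscr X=\mathbb R^L$, and every $f_m$ is $\mu$-strongly convex with a $\rho$-Lipschitz gradient. We put $\kappa=\rho/\mu$.

**Theorem 4.6.** *Suppose that Assumption 4.5 holds, that $w$ is a reweighting, and that $\|b(\cdot\mid\bar P)-x^*\circ w\|_\infty\le\eta$. Let $0<\delta<1$, and run Algorithm 1 with $\alpha=1/(\rho p^2)$, $n\ge8p^2\ln(p/\delta)$ and any batch size. With probability at least $1-\delta$ over the samples, the expectation over the batches satisfies*

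$$\mathbb E[\operatorname{err}(P^{(K)})]\le p\,e^{-K/(4\kappa p^2)}\|P^{(0)}-\bar P\|_\Sigma+(1+p\sqrt{2\kappa})\,\eta .$$

**Corollary 4.7.** *In Theorem 4.6, let $P^{(0)}=0$ and let $w$ be given by Theorem 4.2(a) for $\Phi=x^*$. Then the expected error is at most $\varepsilon$ for suitable*

$$D=O\big(\ln\tfrac1\varepsilon\,\ln\ln\tfrac1\varepsilon\big),\qquad K=O\big((\ln\tfrac1\varepsilon)^{2M-1}(\ln\ln\tfrac1\varepsilon)^{2M-2}\big).$$

The reweighting in Corollary 4.7 depends on the problem. The joint loss (3) needs no such input.

**Theorem 4.8.** *Under Assumption 4.5, the following hold for $D\ge3$.*

*(a) $\min_{P,\;v\in\mathscr V_D}\mathscr R(P,v)\le C\exp(-cD/\ln D)$.*

*(b) If $v\in\mathscr V_D$ and $\mathscr R(P,v)\le1$, then $\operatorname{err}(P)\le CD^{M-1}\mathscr R(P,v)^{1/(M+1)}$.*

*In particular, for large $D$, every global minimizer of $\mathscr R$ satisfies $\operatorname{err}(P)\le C\exp(-cD/\ln D)$.*

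## 5 LOWER BOUNDS

### 5.1 Problem Description

Fix $M\ge2$. Put $a_1=1$ and $a_2=\dots=a_M=3$. For $(x_1,x_2,x_3,y)\in\mathbb R^3\times\mathbb R^M$, define

$$f_m=\tfrac12(x_1-a_m)^2+\big(\tfrac{a_m}2x_2^2-x_2\big)+\big(\tfrac12x_3^2+\tfrac12(x_3)_+^2-(a_m-2)x_3\big)+\tfrac12\|y-e_m\|^2.\tag{4}$$

These functions are piecewise quadratic and satisfy Assumption 4.5 with $\mu=1$ and $\rho=3$. With $a=\sum_m t_ma_m\in[1,3]$, setting the gradient of $t^\top f$ to zero gives

$$x^*(t)=\Big(a,\ \tfrac1a,\ \min\{a-2,\tfrac{a-2}2\},\ t\Big).\tag{5}$$

The map $x^*$ is injective, so the problem is also simplicial. Its Pareto set projects onto $\Delta$, so a finite approximation of accuracy $\varepsilon$ needs $\Omega(\varepsilon^{-(M-1)})$ points.

### 5.2 Results

**Theorem 5.1.** *The following hold for problem (4).*

*(a) For large $D$, every Bézier simplex $b$ of degree $D$ satisfies*

$$d_H(b(\Delta),X^*(f))\ge\exp(-CD/\ln D).$$

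*(b) Let $\omega$ be a rate function. If one reweighting $w$ admits Bézier simplices $b_D$ of every degree $D$ with $\|b_D-x^*\circ w\|_\infty\le Ce^{-c\,\omega(D)}$, then $\sum_{D\ge1}\omega(D)/D^2<\infty$.*

*(c) Let $D\ge1$. Let $P^*$ minimize $\mathscr L_{\mathrm{id}}$, or its empirical version on samples whose vectors $z(t_i)$ span $\mathbb R^p$. Then $\operatorname{err}(P^*)\ge c/D$.*

Thus both parts of Theorem 4.2 are sharp. On problem (4), the least degree for accuracy $\varepsilon$ is $\Theta(\ln\frac1\varepsilon\ln\ln\frac1\varepsilon)$. In contrast, the minimizer of the original loss needs $\Omega(\varepsilon^{-(M-1)})$ control points, the same order as a finite approximation.

## 6 CONCLUDING REMARKS

Under Assumption 4.1, a Bézier simplex represents the whole Pareto set with polylogarithmically many control points, whatever kinks the set has. The optimal rate is $\exp(-\Theta(D/\ln D))$. To attain it, the parameter of the simplex must be allowed to differ from the scalarization weight.

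The results have three limitations. The constants depend on the problem and are not explicit, so we make no claim about their growth with $M$ or $L$. The reweighting is onto every face, but we do not show that it can be chosen injective. Finally, we do not show that a local method minimizes the joint loss.

# Supplementary Materials

## A PROOF OF THE MAIN THEOREM

### A.1 Moving the Singularities onto a Grid

In this subsection, $k$ is an arbitrary dimension. A space is *$(k-1)$-connected* if it is nonempty and every continuous map into it from a sphere of dimension at most $k-1$ extends to the ball. The first lemma is a classical lifting argument (Smale, 1957).

**Lemma A.1.** *Let $k\ge1$, and let $q:E\to Y$ be a continuous subanalytic map between compact subanalytic sets whose fibers are all $(k-1)$-connected. For every continuous $g:[0,1]^k\to Y$ and every $\beta>0$, there is a continuous $h:[0,1]^k\to E$ with $\|q\circ h-g\|_\infty\le\beta$.*

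*Proof.* Define the *size* of a map into $E$ as the diameter of its image after applying $q$. We claim that for each $\epsilon>0$ there is $\delta(\epsilon)>0$ with the following property. Every map of size less than $\delta(\epsilon)$ from a sphere of dimension at most $k-1$ extends to the ball with size less than $\epsilon$.

By (S2), each fiber $q^{-1}(y)$ is a subcomplex of some triangulation of $E$. It therefore has an open neighborhood $U_y$ that deformation retracts onto it and satisfies $\operatorname{diam}q(U_y)<\epsilon$. This neighborhood is $(k-1)$-connected. The open sets $V_y=Y\setminus q(E\setminus U_y)$ cover $Y$ and satisfy $q^{-1}(V_y)\subseteq U_y$. A Lebesgue number of this cover serves as $\delta(\epsilon)$.

Put $\epsilon_k=\beta/2$ and $\epsilon_{j-1}=\delta(\epsilon_j)/(2k)$ for $j=k,\dots,2$. Choose a cubical grid such that $g$ oscillates by less than $\min\{\delta(\epsilon_1),\beta/2\}$ on each cell. At the vertices, choose $h$ with $q\circ h=g$.

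The claim extends $h$ over each edge with size less than $\epsilon_1$. For $j\ge2$, the boundary of a $j$-cell is a connected union of $2j$ cells, each of size less than $\epsilon_{j-1}$. So $h$ extends over the $j$-cell with size less than $\epsilon_j$. Comparing with a vertex of each $k$-cell gives $\|q\circ h-g\|_\infty\le\beta$. □

Call a continuous map on $[0,1]^k$ *grid-analytic* if, for some integer $m$, its restriction to each closed cube of the grid of mesh $1/m$ extends analytically to a neighborhood of that cube.

**Proposition A.2.** *Let $Y$ be a compact subanalytic set. Every continuous map $g:[0,1]^k\to Y$ is a uniform limit of grid-analytic maps $[0,1]^k\to Y$.*

*Proof.* We use induction on $k$, for all $Y$ at once. The case $k=0$ is trivial. Let $k\ge1$ and $\beta>0$. We will view $g$ as a family of paths, encode these paths by points of another compact subanalytic set $Z$, and apply the induction hypothesis to $Z$.

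*Step 1: local lifts.* Apply (S3) and cover the manifold by finitely many small coordinate cubes. This gives a finite disjoint union $Q\subset\mathbb R^d$ of closed cubes and a surjection $\pi:Q\to Y$ that is analytic near $Q$. We may assume that the image of each cube has diameter at most $\beta$.

Form the fiberwise join, a construction also used by Gabrielov et al. (2004):

$$E=\Big\{(y,\lambda,\lambda_0a_0,\dots,\lambda_ka_k):\ y\in Y,\ \lambda_i\ge0,\ \textstyle\sum_{i=0}^k\lambda_i=1,\ a_i\in\pi^{-1}(y)\Big\}.$$

This set is compact, and it is subanalytic by (S1). Its fiber over $y$ is the join of $k+1$ copies of the nonempty set $\pi^{-1}(y)$. A join of $k+1$ nonempty spaces is $(k-1)$-connected (Milnor, 1956).

Lemma A.1 now gives a continuous map $(g_1,\lambda,v_0,\dots,v_k):[0,1]^k\to E$ with $\|g_1-g\|_\infty\le\beta$. The open sets $\{\lambda_i>0\}$ cover $[0,1]^k$. On the $i$-th of them, $v_i/\lambda_i$ is a continuous lift of $g_1$ through $\pi$.

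Write points of $[0,1]^k$ as $(s,u)$ with $s\in[0,1]^{k-1}$. By compactness, we can choose an integer $m$ and closed boxes $B_1,\dots,B_J\subseteq[0,1]^{k-1}$ with three properties:

- There is a continuous partition of unity $\varphi_1,\dots,\varphi_J$ on $[0,1]^{k-1}$ with $\varphi_j=0$ outside $B_j$.
- On each box $B_j\times[\frac{i-1}m,\frac im]$, the map $g_1$ has a continuous lift through $\pi$.
- We have $\|g_1(s,u)-g_1(s,u')\|\le\beta$ whenever $|u-u'|\le1/m$.

Number the pairs $(i,j)$ by $\nu=(i-1)J+j\in\{1,\dots,n\}$, where $n=mJ$, and call the corresponding lift $h_\nu$. Its domain is connected, so it takes values in a single cube $Q_\nu$ of $Q$. Extend it to a continuous map $[0,1]^k\to Q_\nu$ by first projecting onto its box.

*Step 2: a space of paths.* Let $Z$ be the set of tuples

$$\zeta=(y_0,\dots,y_n,\ a_1,a_1',\dots,a_n,a_n')\in Y^{n+1}\times\prod_{\nu=1}^nQ_\nu^2$$

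such that, for every $\nu$, at least one of the following holds:

$$\text{(I)}\ \ \pi(a_\nu)=y_{\nu-1}\ \text{ and }\ \pi(a'_\nu)=y_\nu;\qquad\quad\text{(II)}\ \ a_\nu=a'_\nu\ \text{ and }\ y_{\nu-1}=y_\nu .$$

The set $Z$ is compact and subanalytic. Define

$$\gamma_\nu(\zeta,\tau)=y_{\nu-1}+\pi\big((1-\tau)a_\nu+\tau a'_\nu\big)-\pi(a_\nu).$$

This map is analytic near $Z\times[0,1]$. In case (I) it takes values in $\pi(Q_\nu)$, and in case (II) it is constant in $\tau$. In both cases, $\gamma_\nu(\zeta,\cdot)$ is a path in $Y$ from $y_{\nu-1}$ to $y_\nu$ that stays within $\beta$ of $y_{\nu-1}$.

*Step 3: a continuous map into $Z$.* Put $u_0=0$ and

$$u_\nu(s)=\frac{i-1+\varphi_1(s)+\dots+\varphi_j(s)}m .$$

Then $u_{\nu-1}(s)$ and $u_\nu(s)$ both lie in $[\frac{i-1}m,\frac im]$, and they differ by $\varphi_j(s)/m$. Define $\zeta(s)$ by

$$y_\nu(s)=g_1(s,u_\nu(s)),\qquad a_\nu(s)=h_\nu(s,u_{\nu-1}(s)),\qquad a'_\nu(s)=h_\nu(s,u_\nu(s)).$$

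If $\varphi_j(s)>0$, then $s\in B_j$ and (I) holds. If $\varphi_j(s)=0$, then (II) holds. Hence $\zeta$ is a continuous map $[0,1]^{k-1}\to Z$.

*Step 4: induction.* The induction hypothesis gives a grid-analytic map $\tilde\zeta:[0,1]^{k-1}\to Z$ within $\beta$ of $\zeta$. Set

$$G(s,u)=\gamma_\nu\big(\tilde\zeta(s),\,nu-\nu+1\big)\qquad\text{for }u\in[\tfrac{\nu-1}n,\tfrac\nu n].$$

Consecutive pieces agree where they meet. So $G$ is continuous, takes values in $Y$, and is grid-analytic on a common refinement of the grids.

Note that $[\frac{\nu-1}n,\frac\nu n]\subseteq[\frac{i-1}m,\frac im]$. For $u$ in this interval, consecutive terms of the list

$$G(s,u),\quad\tilde y_{\nu-1}(s),\quad y_{\nu-1}(s),\quad g_1(s,u),\quad g(s,u)$$

differ by at most $\beta$. Therefore $\|G-g\|_\infty\le4\beta$. □

### A.2 Stopping at the Walls

A *step* is a continuous nondecreasing function $\chi$ on $\mathbb R$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

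For a grid of mesh $1/m$, define $\vartheta_i\in[0,\pi]$ by $(1-\cos\vartheta_i)/2=i/m$, and put

$$\sigma(\theta)=\frac1m\sum_{i=1}^m\chi\Big(\frac{\theta-\vartheta_{i-1}}{\vartheta_i-\vartheta_{i-1}}\Big),\qquad\theta\in[0,\pi].$$

Let $S_\chi:[0,1]^k\to[0,1]^k$ act on each coordinate by $(1-\cos\theta)/2\mapsto\sigma(\theta)$. This map is continuous and sends each grid cube to itself.

**Lemma A.3.** *Let $G$ be grid-analytic. There is a constant $C$, depending only on $G$ and its grid, with the following property. Let $n\ge1$ and $A\ge1$, and let $\chi$ be a $C^n$ step with $|\chi^{(j)}|\le j!\,A^j$ for $1\le j\le n$. Then some polynomial map $b$ of total degree at most $CAn$ satisfies $\|b-G\circ S_\chi\|_\infty\le Ce^{-n}$.*

*Proof.* It suffices to treat scalar $G$. Extend $\sigma$ to an even $2\pi$-periodic function, and put

$$F(\theta_1,\dots,\theta_k)=G(\sigma(\theta_1),\dots,\sigma(\theta_k)).$$

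We have $|\sigma^{(j)}|\le j!(C_1A)^j$ for $1\le j\le n$, where $C_1$ depends only on the grid.

Fix all variables except $\theta_l$. On $[\vartheta_{i-1},\vartheta_i]$ we have $F=h\circ\sigma$, where $h$ is holomorphic and bounded by $B$ within distance $r\le1$ of $[\frac{i-1}m,\frac im]$. The numbers $B$ and $r$ depend only on $G$ and its grid. The derivatives of $\sigma$ of orders $1,\dots,n$ vanish at every $\vartheta_i$, and so do the corresponding one-sided derivatives of $F$. Hence $F$ is $C^n$ in $\theta_l$.

The $n$-th derivative of $h\circ\sigma$ at $\theta$ equals that of $h\circ T$ at $0$, where $T(\xi)=\sum_{j\le n}\sigma^{(j)}(\theta)\xi^j/j!$. For complex $\xi$ with $|\xi|\le r/(2C_1A)$, we have

$$|T(\xi)-T(0)|\le\sum_{j\ge1}(r/2)^j\le r.$$

Cauchy's estimate therefore gives

$$\|\partial_l^nF\|_\infty\le B\,n!\,(2C_1A/r)^n\le B\,(R/e)^n,\qquad R:=\lceil2eC_1An/r\rceil .$$

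Let $V$ be the de la Vallée Poussin operator of order $R$. It has norm at most $3$, preserves evenness, produces trigonometric polynomials of degree less than $2R$, and reproduces those of degree at most $R$. By the Favard–Akhiezer–Krein inequality, a periodic $C^n$ function $\phi$ is within $\frac\pi2R^{-n}\|\phi^{(n)}\|_\infty$ of a trigonometric polynomial of degree at most $R$. Both facts are in DeVore and Lorentz (1993).

Write $V_l$ for $V$ acting on $\theta_l$. Then $\|F-V_lF\|_\infty\le2\pi Be^{-n}$, and so

$$\|F-V_1\cdots V_kF\|_\infty\le\sum_{l=1}^k3^{l-1}\|F-V_lF\|_\infty\le Ce^{-n}.$$

The function $V_1\cdots V_kF$ is even in each variable. It is therefore a polynomial of total degree at most $2kR$ in the variables $(1-\cos\theta_l)/2$. □

We use the classical cutoff functions of Hörmander (1990, Section 1.3). Let $\ell_1,\ell_2,\dots$ be a finite or infinite sequence of positive numbers with sum $1$. Let $\chi$ be the distribution function of $\sum_j\ell_jU_j$, where the $U_j$ are independent and uniform on $[0,1]$. Then $\chi$ is a step.

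Differentiating a convolution with a uniform density produces a difference quotient. So if the sequence has at least $n+1$ terms, then $\chi\in C^n$ and

$$|\chi^{(j)}|\le\frac{2^j}{\ell_1\cdots\ell_j}\qquad(1\le j\le n).\tag{6}$$

### A.3 Proof of Theorem 4.2

If $\Phi$ is subanalytic, replace it by $t\mapsto(t,\Phi(t))$ and discard the extra coordinates at the end. We may thus assume that $\Phi$ is injective and that each $\Phi(\Delta_I)$ is subanalytic.

*Construction of the reweighting.* For $0<\gamma<1/M$, define the compact subanalytic set

$$Y=\bigcup_{\emptyset\ne I\subseteq[M]}\{t\in\Delta:\ t_m\ge\gamma\text{ for all }m\in I\}\times\Phi(\Delta_I).$$

Define $r:\Delta\to\Delta$ by $r_m(t)=(t_m-\gamma)_+/\sum_l(t_l-\gamma)_+$. Then $g(t)=(t,\Phi(r(t)))$ lies in $Y$, as one sees by taking $I=\{m:t_m>\gamma\}$. Identify $\Delta$ with a subset of $[0,1]^k$ through its first $k$ coordinates, and extend $g$ to the cube by projecting onto $\Delta$.

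Let $0<\gamma'<\gamma$. Proposition A.2 gives a grid-analytic map $G:[0,1]^k\to Y$ within $\gamma'/2$ of $g$. Refine the grid so that $G$ oscillates by at most $\gamma'/2$ on each cube. Then $\|G\circ S_\chi-g\|_\infty\le\gamma'$ for every step $\chi$.

On $\Delta$, write $G\circ S_\chi=(\tau,\xi)$ and put $w=\Phi^{-1}\circ\xi$. This map is continuous. If $t_m=0$, then $\tau_m(t)<\gamma$. By the definition of $Y$, we then have $\xi(t)\in\Phi(\Delta_I)$ for some $I$ not containing $m$, so $w_m(t)=0$. Thus $w$ is a reweighting.

Choose $\gamma$ so that $\|r-\mathrm{id}\|_\infty\le\beta/2$. Since $\Phi^{-1}$ is uniformly continuous, we can then choose $\gamma'$ so that $\|w-r\|_\infty\le\beta/2$ for every $\chi$. These choices fix $G$ and its grid. Since $\Phi\circ w=\xi$, it remains to choose $\chi$ and apply Lemma A.3.

*(a)* Take $\ell_j=1/(jH)$ for $j\le n+1$, where $H=\sum_{j\le n+1}1/j$. By (6), Lemma A.3 applies with $A=2H\le2+2\ln(n+1)$. It gives error $Ce^{-n}$ at degree at most $Cn\ln(n+1)$. For large $D$, take $n=\lfloor cD/\ln D\rfloor$ with $c$ small. The remaining values of $D$ are covered by taking $b=0$ and enlarging $C$.

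*(b)* Put $D_j=\omega^{-1}(j)$. Then

$$H:=\sum_{j\ge1}\frac1{D_j}=\int_0^\infty\frac{\#\{j:D_j\le x\}}{x^2}\,dx\le\int_{D_1}^\infty\frac{\omega(x)}{x^2}\,dx<\infty .$$

Take $\ell_j=1/(HD_j)$ for all $j\ge1$. This fixes $\chi$, and hence $w$.

By concavity of $\omega$, the ratio $D_j/j$ is nondecreasing. So for every $n$, (6) gives the hypothesis of Lemma A.3 with $A=2HD_n/n\ge2$. We obtain error $Ce^{-n}$ at degree at most $C_2D_n$, for some constant $C_2\ge1$. For large $D$, take $n=\lfloor\omega(D/C_2)\rfloor$, which is at least $\omega(D)/C_2-1$ by concavity. Small $D$ are handled as in (a). □

### A.4 Application to Pareto Sets

*Proof of Lemma 2.2.* Each $f_m$ is coercive on $\mathscr X$. Fix $x_0\in\mathscr X$. Outside some cube we have $f_m(x)>f_m(x_0)$ for all $m$, so every $x^*(t)$ lies in that cube. Let $\mathscr X_0$ be the part of $\mathscr X$ in the cube. The graph of $x^*$ is

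$$\{(t,x)\in\Delta\times\mathscr X_0:\ t^\top f(x)\le t^\top f(y)\text{ for all }y\in\mathscr X_0\}.$$

This set is compact, so $x^*$ is continuous. It is subanalytic by (S1).

Let $t\in\Delta_I$. A point dominating $x^*(t)$ for $f_I$ would be a second minimizer of $t^\top f$, so $x^*(t)\in X^*(f_I)$. Conversely, let $x\in X^*(f_I)$. Then $f_I(x)$ lies on the boundary of the convex set $f_I(\mathscr X)+\mathbb R^I_{\ge0}$. A supporting hyperplane gives $t\in\Delta_I$ with $x=x^*(t)$. □

*Proof of Corollary 4.3.* In the strongly convex case, take $\Phi=x^*$ and use Lemma 2.2. In the simplicial case, take the homeomorphism of Definition 2.1. Its face images $X^*(f_I)$ are subanalytic by (S1), because $\mathscr X$ is compact. In both cases, apply Theorem 4.2(a) and (1). □

*Proof of Corollary 4.4.* The Pareto set and front are subanalytic by (S1). The front has no interior point, so its dimension is at most $k$. Reweightings are onto, so by Theorem 4.2(a) it suffices to write each component as a continuous subanalytic image of $\Delta$. By (S2), we may replace the component by a connected finite complex of dimension at most $k$.

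Fix a vertex $v_0$. For each simplex $s$ of the complex, choose a closed ball in the relative interior of $\Delta$, with the balls disjoint. Give each ball a radial coordinate in $[0,3]$, and map it as follows.

- Up to radius $1$, map onto $s$ by an affine map followed by the nearest-point projection onto $s$.
- Between radii $1$ and $2$, interpolate linearly to a vertex of $s$.
- Between radii $2$ and $3$, follow an edge path from that vertex to $v_0$.

Send the rest of $\Delta$ to $v_0$. The resulting map is continuous, semialgebraic and onto. □

## B PROOF OF THE LOWER BOUNDS

We need an elementary form of the two-constants theorem.

**Lemma B.1.** *Let $J=[x_0-\ell,x_0+\ell]$. Let $h$ be holomorphic near the disc $|\xi-x_0|\le5\ell$, with $|h|\le B$ on that disc. If $|h|\le\delta$ on a closed subset of $J$ of measure at least $\ell$, where $\delta>0$, then $|h|\le6B^{4/5}\delta^{1/5}$ on $J$.*

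*Proof.* Normalize so that $x_0=0$ and $\ell=B=1$. The claim is trivial if $\delta>1/32$. Otherwise put $n=\lfloor\log_{32}(1/\delta)\rfloor\ge1$.

Choosing points greedily from the left, we find $n$ points of the subset at mutual distances at least $1/n$. On $J$, the polynomial interpolating $h$ at these points is bounded by

$$\delta\sum_{i=1}^n\frac{(2n)^{n-1}}{(i-1)!\,(n-i)!}=\delta\,\frac{(4n)^{n-1}}{(n-1)!}\le16^n\delta\le2^{-n}.$$

Hermite's integral formula on $|\xi|=5$ bounds the interpolation error on $J$ by $\frac54(2/4)^n$. Hence $|h|\le3\cdot2^{-n}\le6\delta^{1/5}$ on $J$. □

*Proof of Theorem 5.1(a).* Suppose that $d_H(b(\Delta),X^*(f))\le\varepsilon=e^{-\Lambda}$, with $\Lambda$ larger than an absolute constant. We show that $D\ge c\Lambda\ln\Lambda$. The theorem then follows by taking $\Lambda=CD/\ln D$ with $C$ large.

Choose points of $\Delta$ at which $b$ is within $\varepsilon$ of $x^*(e_1)$ and of $x^*(e_2)$. Restrict $b$ to the segment from the first point to the second, parametrized by $(1-\cos\theta)/2$. The first three coordinates become real trigonometric polynomials $u_1,u_2,u_3$ of degree at most $D$. Put

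$$g_1=u_3-(u_1-2),\qquad g_2=2u_3-(u_1-2),\qquad\text{so that}\quad u_1-2=g_2-2g_1 .$$

By (5), the functions $u_1,u_2,g_1,g_2$ are bounded by $4$ on $\mathbb R$, and there

$$u_1\ge\tfrac12,\qquad|u_1u_2-1|\le5\varepsilon,\qquad\min\{|g_1|,|g_2|\}\le3\varepsilon .$$

At the ends we have $u_1(0)\le\frac32$, $|g_2(0)|\ge\frac12$ and $|g_1(\pi)|\ge\frac14$.

Put $\ell=\min\{1,\Lambda/(40D)\}$. A trigonometric polynomial $T$ of degree $d$ satisfies $|T(\xi)|\le e^{d|\operatorname{Im}\xi|}\sup_{\mathbb R}|T|$. So on the strip $|\operatorname{Im}\xi|\le5\ell$,

$$|u_1|,\,|u_2|,\,|g_1|,\,|g_2|\le4e^{\Lambda/8},\qquad|u_1u_2-1|\le5e^{-3\Lambda/4}\le\tfrac12 .\tag{7}$$

*Step 1: the curve must pause at the kink.* Let $J_i=[(i-1)\ell,(i+1)\ell]$ for $0\le i\le\lceil\pi/\ell\rceil$. On each $J_i$, one of $|g_1|,|g_2|$ is at most $3\varepsilon$ on a closed set of measure at least $\ell$. By Lemma B.1 and (7), that function is at most $Ce^{-\Lambda/10}$ on all of $J_i$.

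On the first interval the small function must be $g_1$. On the last, which contains $\pi$, it must be $g_2$. So for some $i$ with $i\ell\le\pi$, both are small on $J_i\cap J_{i+1}$. Hence

$$|u_1-2|\le Ce^{-\Lambda/10}\quad\text{on }[i\ell,(i+1)\ell].\tag{8}$$

*Step 2: the curve can leave the pause only slowly.* By (7), we have $\frac18e^{-\Lambda/8}\le|u_1|\le4e^{\Lambda/8}$ on the strip. So $h=\log(u_1/2)$ has a holomorphic branch there that is real on $\mathbb R$, and $|\operatorname{Re}h|\le\Lambda$.

The interior gradient estimate for harmonic functions gives $|h'|\le C\Lambda/\ell$ on the narrower strip $|\operatorname{Im}\xi|\le5\ell/2$. Since $|h|\le\ln4$ on $\mathbb R$, it follows that $|h|\le B:=C\Lambda$ on the narrower strip.

By (8), $|h|/B\le Ce^{-\Lambda/10}$ on $[i\ell,(i+1)\ell]$. Apply Lemma B.1 to intervals of half-length $\ell/2$ centered successively at $i\ell,\ i\ell-\ell/2,\ \dots$. Each application extends the controlled interval to the left by $\ell/2$, and turns a bound $\delta$ on $|h|/B$ into $6\delta^{1/5}$. After $s=2i\le2\pi/\ell$ applications we reach $0$, and therefore

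$$\ln\tfrac43\le|h(0)|\le C\Lambda\exp(-5^{-s}\Lambda/10).$$

For large $\Lambda$, this forces $5^s\ge\sqrt\Lambda$, so $1/\ell\ge c\ln\Lambda$. In particular $\ell<1$. Thus $D=\Lambda/(40\ell)\ge c\Lambda\ln\Lambda$. □

*Proof of Theorem 5.1(b).* We use Beurling's (1989) quasianalyticity theorem. Suppose that a continuous function on a compact interval vanishes on a subinterval but not identically, and let $E_D$ be its uniform distance from the polynomials of degree at most $D$. Then $\sum_{D\ge1}(\ln(1/E_D))_+/D^2<\infty$.

Apply this to $(x_3^*-x_1^*+2)\circ w$ on the edge from $e_1$ to $e_2$. A reweighting fixes the vertices, so by (5) this function vanishes near $e_1$ and equals $-\frac12$ at $e_2$. By hypothesis, $E_D\le Ce^{-c\,\omega(D)}$. The claim follows. □

*Proof of Theorem 5.1(c).* The loss is a sum of terms, each involving one coordinate of $b$. Up to a constant, the term for the first coordinate is the mean of $\frac12(b_1(t)-a(t))^2$. Since $a(t)$ is linear, the unique minimizer has $b_1=a$. In the empirical case, uniqueness follows from the spanning assumption.

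Let $\varepsilon=\operatorname{err}(P^*)$. On the Pareto set, $x_3=\frac34(x_1-2)-\frac14|x_1-2|$, which is a $1$-Lipschitz function of $x_1$. Hence

$$\big|b_3(t)-\tfrac34(a(t)-2)+\tfrac14|a(t)-2|\big|\le2\varepsilon\qquad\text{for all }t\in\Delta.$$

Restricting to the edge from $e_1$ to $e_2$, we obtain a polynomial of degree at most $D$ within $8\varepsilon$ of $|s|$ on $[-1,1]$. Every such polynomial has uniform error at least $c/D$ (Bernstein, 1914). □

## C PROOF OF THE TRAINING GUARANTEES

The proof of Theorem 4.6 adapts the near-interpolation analysis of SGD in Dong et al. (2025) and the sampling argument of Cohen et al. (2013). We first record a Nikolskii-type inequality.

**Lemma C.1.** *For all $P$ and $t$, we have $\|b(\cdot\mid P)\|_\infty\le p\|P\|_\Sigma$ and $z(t)^\top\Sigma^{-1}z(t)\le p^2$.*

*Proof.* Müntz's distance formula (DeVore and Lorentz, 1993) shows that every univariate polynomial $\phi$ of degree at most $D$ satisfies

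$$\int_0^1\phi(r)^2\,kr^{k-1}dr\ \ge\ \phi(0)^2\prod_{j=1}^D\Big(\frac j{j+k}\Big)^2=\frac{\phi(0)^2}{p^2}.$$

Fix $t$ in the relative interior of $\Delta$. A uniform point of $\Delta$ can be written as $t+r(T-t)$, where $T$ is a random boundary point and $r$ is independent of $T$ with density $kr^{k-1}$.

Apply the inequality to each coordinate of $b$ on each ray, sum over the coordinates, and average over $T$. This gives $\|b(t\mid P)\|\le p\|P\|_\Sigma$, which extends to the boundary by continuity. Taking $P=\Sigma^{-1}z(t)$ gives the second claim. □

*Proof of Theorem 4.6.* Write $z_i=z(t_i)$. The matrices $\Sigma^{-1/2}z_iz_i^\top\Sigma^{-1/2}$ are independent and positive semidefinite. Their mean is the identity, and their norms are at most $p^2$. By the matrix Chernoff bound (Tropp, 2012), the event

$$\frac1n\sum_iz_iz_i^\top\succeq\frac12\Sigma$$

fails with probability at most $pe^{-n/(8p^2)}\le\delta$. Fix samples for which it holds.

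Put $E_j=P^{(j)}-\bar P$. For a fixed $j$, write

$$x_i=b(t_i\mid P^{(j)}),\qquad d_i=E_j^\top z_i,\qquad g_i=\nabla F_i(x_i),\qquad G_i=F_i(x_i)-\min F_i .$$

The point $x_i-d_i$ is within $\eta$ of the minimizer of $F_i$. Strong convexity and smoothness therefore give

$$\langle d_i,g_i\rangle\ge G_i-\tfrac\rho2\eta^2+\tfrac\mu2\|d_i\|^2,\qquad\|g_i\|^2\le2\rho G_i .$$

Using Lemma C.1 and $\alpha\rho p^2=1$, we obtain

$$\begin{aligned}\|E_j-\alpha\Sigma^{-1}z_ig_i^\top\|_\Sigma^2&\le\|E_j\|_\Sigma^2-2\alpha\langle d_i,g_i\rangle+\alpha^2p^2\|g_i\|^2\\&\le\|E_j\|_\Sigma^2-\alpha\mu\|d_i\|^2+\alpha\rho\eta^2 .\end{aligned}$$

Average over $i\in B$, using convexity of the squared norm, and take expectations. Since $\frac1n\sum_i\|d_i\|^2\ge\frac12\|E_j\|_\Sigma^2$, we get

$$\mathbb E\|E_{j+1}\|_\Sigma^2\le\big(1-\tfrac{\alpha\mu}2\big)\mathbb E\|E_j\|_\Sigma^2+\alpha\rho\eta^2 .$$

Hence $\mathbb E\|E_K\|_\Sigma^2\le e^{-K/(2\kappa p^2)}\|E_0\|_\Sigma^2+2\kappa\eta^2$. By (1) and Lemma C.1, $\operatorname{err}(P^{(K)})\le\eta+p\|E_K\|_\Sigma$. Jensen's inequality completes the proof. □

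*Proof of Corollary 4.7.* We have $\eta\le C\exp(-cD/\ln D)$, $p\le CD^{k}$ and $\|\bar P\|_\Sigma\le\|x^*\|_\infty+\eta$. Choose $D$ so that the second term in Theorem 4.6 is at most $\varepsilon/2$. Then $K=\lceil4\kappa p^2\ln(Cp/\varepsilon)\rceil$ makes the first term at most $\varepsilon/2$. □

*Proof of Theorem 4.8.* The map $x^*$ is Lipschitz, because

$$\mu\|x^*(t)-x^*(t')\|\le\Big\|\sum_m(t_m'-t_m)\nabla f_m(x^*(t))\Big\|.$$

On the hyperplane $\sum_mv_m=1$ we have $\|v_+\|_1\ge1$. So $v\mapsto\hat v$ is Lipschitz there, and it fixes every point of $\Delta$.

Put $h(t)=\|b(t\mid P)-x^*(\hat v(t))\|$. The norm of the weighted gradient in (3) lies between $\mu h(t)$ and $\rho h(t)$. In particular, a bound on $\mathscr R$ bounds the $L^2$ norms of $b$ and $v$, so the minimum of $\mathscr R$ is attained.

*(a)* Apply Theorem 4.2(a) to $t\mapsto(t,x^*(t))$ at degree $D-1$. This gives a reweighting $w$ and a Bézier simplex $(v^0,b)$ within $\eta\le C\exp(-cD/\ln D)$ of $(w,x^*\circ w)$.

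Let $\Pi_m$ be an affine retraction of $\Delta$ onto the face $\{t_m=0\}$. Set

$$v^1_m=v^0_m-v^0_m\circ\Pi_m,\qquad v(t)=v^1(t)+\Big(1-\sum_mv^1_m(t)\Big)t .$$

Then $v\in\mathscr V_D$. Since $w_m\circ\Pi_m=0$, we have $\|v-w\|_\infty\le C\eta$. It follows that $\|\hat v-w\|_\infty$, $\|v-\hat v\|_\infty$ and $\|h\|_\infty$ are all at most $C\eta$. Thus $\mathscr R\le C\eta^2$.

*(b)* If $\mathscr R\le1$, Lemma C.1 bounds $\|b\|_\infty$ and $\|v\|_\infty$ by $CD^k$. Hence $H:=\max h\le CD^k$ as well.

Markov's inequality on a convex body states that $\|\nabla\phi\|_\infty\le CD^2\|\phi\|_\infty$ for polynomials $\phi$ of degree at most $D$ (Wilhelmsen, 1974). So $h$ is $CD^{k+2}$-Lipschitz.

Let $h(t_0)=H$, and put $\lambda=cH/D^{k+2}$ with $c$ small. Then $\lambda\le1$, and $h\ge H/2$ on the set $t_0+\lambda(\Delta-t_0)$, which has probability $\lambda^k$. Therefore

$$\mathscr R\ge\mu^2\,\mathbb E_t[h^2]\ge cH^{k+2}D^{-k(k+2)}.$$

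By (1), $\operatorname{err}(P)\le H\le CD^k\mathscr R^{1/(k+2)}$. This is the claim, since $k=M-1$. □
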